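# A sharp threshold for recovering the reference rank in the insertion sorting model

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the insertion sorting rank (ISR) model, a judge sorts $m$ randomly presented objects by insertion, each comparison being right with probability $p$. We ask how the number of judges needed to recover the reference rank depends on their accuracy. Put $c=(1-p)m^2$. If $p\to1$ and $c\to\infty$, recovery has a sharp threshold at
$$\min\Big\{\sqrt{c/(2\pi)}\,\log m,\ \tfrac12e^{c/8}\log c\Big\}$$
judges. Above it, counting adjacent pairs is enough. Below it, every estimator fails, even one that sees all the comparisons. The first term comes from a Rayleigh law hidden in the sorting process, the second from a random covering problem. For fixed $p$, the number of judges is of order $m\log m$.

**Résumé**

Nous déterminons le nombre de juges nécessaire pour retrouver le rang de référence du modèle ISR. Lorsque $p\to1$ et $(1-p)m^2\to\infty$, le seuil est explicite et un simple comptage des paires adjacentes l'atteint. À $p$ fixé, il est d'ordre $m\log m$.

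*Key words and phrases.* Exact recovery, insertion algorithm, rank data, Rayleigh distribution, sharp threshold.

## 1 Introduction

Rankings are often collected from several judges in order to find an order that none of them knows perfectly. The size of the panel required depends on how the judges err. In the ISR model of Biernacki and Jacques [2], they err while running a straight insertion sort.

The mode of the ISR distribution is the reference rank, so enough judges will reveal it. But errors in an insertion sort have a lasting effect. An object that stops too early becomes a barrier, which smaller objects can cross only through a new error. Two objects that are neighbours in the reference rank may therefore never be compared. We compute how often they are, and deduce the number of judges needed, with its exact constant.

Section 2 gives the notation and earlier results, and Section 3 states the threshold. Section 4 studies one ISR ranking of many objects. The threshold is proved in Section 5 and illustrated in Section 6. Section 7 discusses the result. Technical lemmas are gathered in two appendices.

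## 2 Notation and earlier results

Let $\mu$ be the reference ordering of $m$ objects and $p\in(1/2,1)$. A judge receives the objects in a uniformly random order $\sigma=(\sigma_1,\dots,\sigma_m)$. At step $t$, the object $\sigma_t$ enters the current list from the left. It is compared with the listed objects in turn, and stops in front of the first one that it is judged to precede, or at the end. Each comparison agrees with $\mu$ with probability $p$, independently. The final list $x$ has distribution ISR$(\mu,p)$, and the statistician observes $n$ independent copies of $x$.

By relabelling, we take $\mu=(1,\dots,m)$ in the proofs. We write
$$q=1-p,\qquad h=q^{-1/2},\qquad c=qm^2=(m/h)^2,\qquad L=\log m.$$
Except in Propositions 2 and 5, limits are taken in the regime
$$q\to0,\qquad c\to\infty,\tag{R}$$
that is, $1\ll h\ll m$. "Whp" means with probability tending to 1. The letters $C,\kappa$ denote positive constants which may change from line to line. We pass to subsequences to separate cases.

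Work on the ISR model has dealt with its properties for given $m$ [2], with clustering [10], and with more general comparison probabilities [4]. In the analysis of algorithms, Hadjicostas and Lakshmanan [8] study the disorder that wrong comparisons leave in one run of insertion sort. Alonso et al. [1] find phase changes for the inversions left by noisy Quicksort.

Recovery has been studied in other models. For the Mallows model with fixed dispersion, order $\log m$ rankings are necessary and sufficient [3]. For noisy paired comparisons, minimax rates are known when the pairs are sampled uniformly [11], and exact constants when the statistician chooses them [7]. In the ISR model the compared pairs are hidden, and they are selected by the judge's own earlier errors. We know of no earlier recovery threshold for it.

We use three standard inequalities.

- *Hoeffding* [9]. Among $N$ draws without replacement, the number of a given kind exceeds its mean by $yN$ with probability at most $e^{-2Ny^2}$, and likewise for a deficit.
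- *Chernoff.* A binomial variable with mean $M$ is at most $y\le M$, or at least $y\ge M$, with probability at most $e^{-M}(eM/y)^y$.
- *Bounded differences* [12]. If $D$ is a function of $m$ independent variables, each of which can change it by at most $m$, then $Ee^{\theta(ED-D)}\le e^{\theta^2m^3/8}$.

## 3 A sharp threshold for the number of judges

Let $N_{ij}$ be the number of observed rankings in which $i$ immediately precedes $j$. Take the least integer $r\ge1$ for which the directed graph $\{(i,j):N_{ij}\ge r\}$ is acyclic, and let $\tilde\mu$ be a topological order of this graph. This *adjacency estimator* does not use $p$. It is close in spirit to Tideman's ranked pairs [14], with adjacency counts in place of majorities. Put
$$n_1=\sqrt{\frac c{2\pi}}\,\log m,\qquad n_2=\frac12e^{c/8}\log c,\qquad n^*=\min(n_1,n_2).$$

**Theorem 1.** *Assume (R) and fix $\varepsilon\in(0,1)$.*

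*(i) If $n\ge(1+\varepsilon)n^*$, then $\tilde\mu=\mu$ whp. The same holds for the maximum likelihood estimator with $p$ known and ties broken uniformly.*

*(ii) If $n\le(1-\varepsilon)n^*$ and $\mu$ is uniformly distributed, then every estimator differs from $\mu$ whp, even if it is given $p$, the presentation orders and all the comparisons.*

The two terms cross at $c\sim8\log\log m$. Above this very small value, the threshold is
$$n^*=\sqrt{\frac{1-p}{2\pi}}\;m\log m .$$

## 4 Properties of the ISR model for many objects

### 4.1 The initial run and its cuts

The errors of step $t$ can be drawn in advance. Let $G_t,J_t$ be independent variables, independent of $\sigma$, with
$$\mathrm{pr}(G_t\ge g)=p^g,\qquad \mathrm{pr}(J_t\ge g)=q^g\qquad(g=0,1,\dots).$$
Then $\sigma_t$ stops in front of the $(G_t+1)$-th smaller object or the $(J_t+1)$-th larger one, whichever it meets first.

Given a *window* $(a,b]$ with $0\le a\le b\le m$, call an object *low* if it is at most $a$, *marked* if it lies in $(a,b]$, and *high* otherwise. Let $\ell(s,t)$ count the low objects among $\sigma_{s+1},\dots,\sigma_t$. Let $F_t$ be the length of the initial run of low objects in the list after step $t$.

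If $\sigma_t$ is not low, then $F_t=\min(F_{t-1},G_t)$. If it is low, then $F_t-F_{t-1}\in\{0,1\}$, and the increment is 1 when $J_t=0$. Hence
$$F_t\le\min\Big\{F_s+\ell(s,t),\ \min_{\substack{s<r\le t\\ \sigma_r\text{ not low}}}\big(G_r+\ell(r,t)\big)\Big\},\tag{1}$$
with equality if $J_r=0$ for $s<r\le t$. Linear growth with jumps to a nearly uniform lower value is the mechanism of the Rayleigh process of Evans, Pitman and Winter [5]. What we need of this limit is proved in Lemma 6.

Step $t$ is a *cut* if $\sigma_t$ is high and $G_t<F_{t-1}$. A cut puts a high object in front of all the marked objects already presented. Let $K_{st}$ be the number of cuts strictly between $s$ and $t$. Two steps $s<t$ with marked arrivals are *linked* if $K_{st}\le J_t$. Two marked objects can be compared only if they arrive at linked steps.

We write $\mathrm{pr}_{st}$ and $E_{st}$ when conditioning on $\sigma_s$ and $\sigma_t$ being two given marked objects.

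### 4.2 Reference rank or presentation order

The following proposition explains the role of $c$. Under (R), a single ranking is essentially the presentation order read backwards. Let $\bar\sigma$ be this reversed order, and let $\tau$ be Kendall's correlation.

**Proposition 2.** *If $q\to0$ and $c\to c_0\in[0,\infty]$ as $m\to\infty$, then $E\tau(x,\mu)\to T(c_0)$ and $E\tau(x,\bar\sigma)\to1-T(c_0)$, where $T(\infty)=0$ and*
$$T(c_0)=2\int_0^1\!\!\int_0^1(1-y)\,e^{-c_0v(1-v)y^2/2}\,dy\,dv .$$

*Proof.* Let $P$ be the total number of times that an arrival passes a listed object. This is the Kendall distance from $x$ to $\bar\sigma$. Each pass corrects an inversion of $\bar\sigma$, except for at most $\sum_tJ_t$ passes, a number of mean at most $m$. As $E\tau(\bar\sigma,\mu)=0$, it suffices to prove that $4EP/m^2\to T(c_0)$.

Condition on $\sigma_t=i$, with $t/m\to s\in(0,1)$ and $i/m\to v\in(0,1)$, and use the window $(i-1,i]$. If $J_t=0$, then $i$ passes $F_t$ objects. Apply (1) from time 0. The first term is $(vs+o_P(1))m$. For $0<y<s$, given $\sigma$, the inner minimum is at least $vym$ with probability $p^{\Sigma}$, where
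$$\Sigma=\sum_r\lceil vym-\ell(r,t)\rceil_+=\big(\tfrac12v(1-v)y^2+o_P(1)\big)m^2 .$$
If $c_0=\infty$, this gives $F_t=o_P(m)$. If $c_0<\infty$, all the $J_r$ vanish whp, so (1) is an equality and
$$\frac{EP}{m^2}\to\int_0^1\!\!\int_0^1\!\!\int_0^sv\,e^{-c_0v(1-v)y^2/2}\,dy\,ds\,dv .$$
By the symmetry $v\leftrightarrow1-v$, this is $T(c_0)/4$. □

### 4.3 How often consecutive objects meet

Proposition 3 requires Lemmas 6 and 7 of Appendix 1. Proposition 4 also requires Lemmas 8 to 10.

**Proposition 3.** *If $a/m$ and $b/m$ tend to $v\in(0,1)$, the probability that two given marked objects arrive at linked steps is asymptotic to*
$$\rho(v)=\sqrt{\frac{\pi}{2c\,v(1-v)}}.$$

*Proof.* The probability is $\binom m2^{-1}\sum_{s<t}E_{st}\,q^{K_{st}}$. Put $s=\lceil ym\rceil$ and $t=s+\lceil uh\rceil$, with $0<y<1$ and $u>0$. By Lemma 6, the summand tends to $g\big(u\sqrt{v(1-v)}\big)$, where
$$g(z)=\int_0^\infty r\,e^{-(r+z)^2/2}\,dr .$$
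By Lemma 7, it is at most $Ce^{-\kappa u}$. Moreover,
$$\int_0^\infty g(z)\,dz=\int_0^\infty\tfrac12w^2e^{-w^2/2}\,dw=\sqrt{\pi/8}.$$
By dominated convergence, the probability is asymptotic to $(2h/m)\sqrt{\pi/8}\big/\sqrt{v(1-v)}=\rho(v)$. □

Let $\alpha_{ij}$ be the probability that $i$ immediately precedes $j$ in $x$. Objects that are adjacent in $x$ were already adjacent when the later one was inserted, so they were compared.

**Proposition 4.** *If $i/m\to v\in(0,1)$, then $\alpha_{i,i+1}$ and the probability that $i$ and $i+1$ are compared are both asymptotic to $\rho(v)$. Moreover,*
$$\min_i\alpha_{i,i+1}\sim\sqrt{2\pi/c},\qquad \max_{i<j}\alpha_{ji}=o(c^{-1/2}).$$

*Proof.* Use the window $(i-1,i+1]$. The upper bounds by $\rho(v)$ follow from Proposition 3.

Take $s,t$ as in the previous proof. By Lemma 6, $i$ immediately precedes $i+1$ after step $t$ with probability at least $g(u\sqrt{v(1-v)})-o(1)$. Whp, a proportion at least $v/2$ of the remaining objects are smaller than $i$. By Lemma 9(a), a later separation has probability $o(1)$. Fatou's lemma now gives $\alpha_{i,i+1}\ge(1-o(1))\rho(v)$.

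If $i/m\to0$ or $1$, take $\sigma_s=i+1$ and $\sigma_t=i$. Lemma 6 (with $g(0)=1$) or Lemma 8, followed by Lemma 9(b), shows that $i$ immediately precedes $i+1$ in $x$ with probability at least $1/8-o(1)$. This holds for every $u>0$, so $\sqrt c\,\alpha_{i,i+1}\to\infty$ by Fatou's lemma. The minimum over $i$ is therefore asymptotic to $\rho(1/2)$.

Finally, Lemma 10 gives $\sqrt c\,\alpha_{ji}\le3\sqrt q\log(2/q)\to0$ for $i<j$. □

## 5 Estimation of the reference rank

### 5.1 Recovery above the threshold

This section and the next require Lemma 11 of Appendix 2. That lemma concerns the sets
$$S(a,b)=\{(u,w):1\le u<w\le m,\ u\le a,\ w>b\}$$
and, for a union $S$ of such sets, the event
$$\mathcal A(S)=\big\{G_t\ge\#\{r<t:(\sigma_r,\sigma_t)\in S\}\text{ for all }t\big\}.$$

*Proof of Theorem 1(i).* The maximum likelihood estimator has the largest success probability under a uniform $\mu$, and this probability does not depend on $\mu$. So we need only consider $\tilde\mu$. It is enough to show that whp
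$$\max_{i<j}N_{ji}<\min_iN_{i,i+1}.\tag{2}$$
Indeed, the graph with threshold $\min_iN_{i,i+1}$ is then acyclic. The graph defining $\tilde\mu$ thus contains the path $1\to\dots\to m$, and its only topological order is $\mu$.

*Case $n\ge(1+\varepsilon)n_1$.* Put $\lambda=n\sqrt{2\pi/c}\ge(1+\varepsilon)L$. Choose $\gamma\in(0,1)$ with $(1+\varepsilon)(1-\gamma\log(e/\gamma))>1$. By Proposition 4, each $N_{i,i+1}$ has mean at least $(1-o(1))\lambda$, and each $N_{ji}$ with $i<j$ has mean $o(\lambda)$. Chernoff's inequality gives, uniformly,
$$\mathrm{pr}(N_{i,i+1}\le\gamma\lambda)=o(m^{-1}),\qquad \mathrm{pr}(N_{ji}\ge\gamma\lambda)\le m^{-3}.$$
A union bound proves (2).

*Case $(1+\varepsilon)n_2\le n<(1+\varepsilon)n_1$.* Here $c=O(\log L)$ and $n\le L^2$. Since $nmq\to0$, whp all the $J_t$ of all the judges vanish. Since $\alpha_{ji}\le q$ for $i<j$ and $m^2(nq)^2\to0$, the left side of (2) is whp at most 1.

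Fix $\delta>0$ with $(1-\delta)e^{-\delta}(1+\varepsilon)\ge1+\varepsilon/2$, and put $d=\lfloor\delta m/c\rfloor$. For each multiple $b$ of $d$ in $[0,m)$, put $a=\min(b+d+1,m)$ and $v=b/m$.

Suppose that a judge satisfies $\mathcal A(S(a,b))$ and has all $J_t=0$. For $b\le j\le a$, the window $(j,j]$ then has $F_t=\ell(0,t)$ for all $t$, so the objects $1,\dots,j$ fill the first $j$ places of $x$. Hence $x_j=j$ for $b<j\le a$. This judge contributes to $N_{i,i+1}$ for all $b<i<a$, and these ranges of $i$ cover $1,\dots,m-1$.

We have $|S(a,b)|\le b(m-b)+(d+1)m$. By Lemma 11, the number of judges satisfying $\mathcal A(S(a,b))$ is binomial with mean
$$M_b\ge ne^{-\delta-cv(1-v)/2}\ge\tfrac12e^{-\delta}(1+\varepsilon)\big(1+\tfrac c2(v-\tfrac12)^2\big)\log c .$$
It is at most 1 with probability at most $e^{-(1-\delta)M_b}$, for large $m$. The values of $v$ have spacing asymptotic to $\delta/c$, so
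$$\sum_be^{-(1-\delta)M_b}\le c^{-1/2-\varepsilon/4}\sum_be^{-c(v-1/2)^2}=O(c^{-\varepsilon/4}).$$
Thus the right side of (2) is whp at least 2. □

### 5.2 Impossibility below the threshold

As is usual for noisy sorting, the hard alternatives are transpositions of consecutive objects. The difficulty here is that a single judge may compare almost all consecutive pairs near a given level. For small $c$ we must find a level where no judge does so. This is a covering problem in the spirit of [6, 13].

*Proof of Theorem 1(ii).* Call the presentation orders together with all comparison outcomes the *complete record*. Let $U$ be the number of pairs, consecutive in $\mu$, that no judge compares. Transposing one such pair in $\mu$ leaves the probability of the complete record unchanged. Thus the posterior probability of $\mu$ is at most $1/(U+1)$. For every estimator $\hat\mu$ and every $u\ge1$, it follows that
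$$\mathrm{pr}(\hat\mu=\mu)\le\mathrm{pr}(U<u)+\frac1{u+1}.\tag{3}$$
We show that $U\to\infty$ in probability.

*Step 1: conditioning on the cuts.* Put $k=\lfloor m^{1-\varepsilon/4}\rfloor$. Take a window $(a,a+2k]$ with $a/m\to1/2$, and split it into $k$ consecutive pairs. Condition on all the $G_t,J_t$ and on the presentation orders with the names of the marked objects erased.

These data determine the initial run of low objects, as a word, at every step. So they determine the cuts and the links. Let $X_j$ be the proportion of linked pairs among the $\binom{2k}2$ pairs of marked steps of judge $j$. The erased names are uniformly arranged, independently for different judges. Call a pair of marked objects *free* if no judge receives it at linked steps. Each pair is free with conditional probability $\Pi=\prod_j(1-X_j)$.

Put $\beta=\binom{2k}2/\binom{2k-2}2=1+O(1/k)$. For judge $j$, two disjoint pairs are both linked with probability at most $\beta X_j^2$, and both unlinked with probability at most $\beta(1-X_j)^2$. The covariance of their indicators is therefore at most
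$$(\beta-1)\min(X_j,1-X_j)^2\le CX_j(1-X_j)^2/k .$$
So both are free with probability at most $\Pi^2\exp(C\sum_jX_j/k)$. Suppose that
$$\sum_j-\log(1-X_j)\le(1-\varepsilon/2)L.\tag{4}$$
Then $k\Pi\ge m^{\varepsilon/4}/2$ and $\sum_jX_j\le L$. By Chebyshev's inequality, at least $k\Pi/2$ of the $k$ pairs are free, except with conditional probability $O(m^{-\varepsilon/4})$. Free pairs are never compared. By a union bound, it suffices to give at most $L$ deterministic windows such that whp one of them satisfies (4).

*Step 2: ordinary judges.* By Proposition 3, $EX_j\sim\sqrt{2\pi/c}$. The sum $\sum_jX_j$ has mean at most $(1-\varepsilon+o(1))L$, and its variance is at most its mean. Hence
$$\mathrm{pr}\Big(\sum_jX_j>(1-3\varepsilon/4)L\Big)=O(1/L).\tag{5}$$
Put $\eta=\varepsilon/8$, and call judge $j$ *exceptional* if $X_j>\eta$. Outside the event in (5), the other judges contribute to (4) at most
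$$\frac{1-3\varepsilon/4}{1-\eta}\,L\le(1-5\varepsilon/8)L .$$
It remains to make the contribution of the exceptional judges $o(L)$.

Call a judge *balanced* if every interval $I$ of steps contains a proportion of the marked steps within $L^{-4}$ of $|I|/m$. This fails with probability at most $2m^2e^{-4kL^{-8}}$. So whp all judges are balanced for all the windows used.

For a balanced judge, the pairs of marked steps at distance at most $\eta m/8$ form a proportion at most $\eta/2$. By Lemma 7, the linked pairs at greater distance form a proportion of mean at most $Ce^{-\kappa\sqrt c}$. Markov's inequality gives
$$\mathrm{pr}(\text{judge }j\text{ is balanced and exceptional})\le Ce^{-\kappa\sqrt c}.\tag{6}$$
If $c\ge L$, then $n\le c^{3/2}$ and whp no judge is exceptional. One window then suffices.

*Step 3: the case $c<L$.* Now $n\le L^{3/2}$. Use the windows $(a_l,a_l+2k]$ with
$$a_l=\lfloor m/2\rfloor+l\big\lceil m(\log c)^2/c\big\rceil,\qquad1\le l\le M=\big\lfloor\sqrt c/(\log c)^3\big\rfloor .$$
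As $M\le\sqrt L$, whp the event in (5) occurs for none of them.

Put $S_l=S(a_l,a_l+2k)$. Uniformly in $l$, we have $c(a_l/m-1/2)^2\to0$. Also $ck/m\to0$, and $|S_{l'}\setminus S_l|\ge\frac25m^2(\log c)^2/c$ for $l<l'$. Lemma 11 gives
$$f_l:=\mathrm{pr}(\mathcal A(S_l))\sim e^{-c/8},\qquad f_{ll'}:=\mathrm{pr}(\mathcal A(S_l)\cap\mathcal A(S_{l'}))\le2e^{-c/8-(\log c)^2/5}.$$
Let $H_l$ be the event that no judge satisfies $\mathcal A(S_l)$. Since $n\le(1-\varepsilon)n_2$,
$$\sum_l\mathrm{pr}(H_l)=\sum_l(1-f_l)^n\ge c^{\varepsilon/2-o(1)},\qquad\frac{\mathrm{pr}(H_l\cap H_{l'})}{\mathrm{pr}(H_l)\,\mathrm{pr}(H_{l'})}\le(1+2f_{ll'})^n\to1 .$$
By Chebyshev's inequality, whp some $H_l$ occurs.

Whp the following also hold for all judges: every $J_t$ vanishes, and $G_t\ge m$ whenever $\sigma_t$ is marked for one of the windows or $t$ is among the first or last $\lceil m/L^3\rceil$ steps. Indeed, the expected number of violations is $O\big(nmq(kM+m/L^3)\big)=o(1)$.

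Consider a window for which $H_l$ occurs. Every judge has a cut, since otherwise $F_t=\ell(0,t)$ for all $t$ and $\mathcal A(S_l)$ holds. A cut has $G_t<m$, so at least $m/L^3$ steps lie on each side of it. Marked steps on opposite sides are unlinked. By balance, $1-X_j\ge L^{-3}$, so every judge contributes at most $3\log L$ to (4).

If $c<\log L$, then $n\le L^{1/8}\log L$, and the total contribution is $o(L)$. If $c\ge\log L$, let $W$ be the number of balanced exceptional judges, summed over the windows. By (6),
$$E(W\log L)\le CMnc\,e^{-\kappa\sqrt c}\le Cc^2e^{-\kappa\sqrt c}L=o(L).$$
In both cases, (4) holds whp for one of the windows. □

### 5.3 Fixed accuracy

Theorem 1, applied along diagonal sequences, also covers fixed $p$ close to 1. For each $\varepsilon$ there is $p_0<1$ such that, for fixed $p\in(p_0,1)$ and large $m$, the optimal success probability passes from at most $\varepsilon$ to at least $1-\varepsilon$ between $(1-\varepsilon)n_1$ and $(1+\varepsilon)n_1$ judges. For every fixed $p$ we obtain the order of magnitude.

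**Proposition 5.** *For fixed $p\in(1/2,1)$ there are $C_1,C_2>0$ such that, as $m\to\infty$, the conclusion of Theorem 1(ii) holds if $n\le C_1m\log m$, and maximum likelihood recovers $\mu$ whp if $n\ge C_2m\log m$.*

*Proof.* Constants may depend on $p$. Each arrival goes to the first place with probability at least $q$, and passes $z$ objects with probability at most $p^z$. So, given $\sigma$, the objects $\sigma_s$ and $\sigma_t$ with $s<t$ are compared with probability at most $(1-q^2)^{t-s-1}$. For two pairs, bound the joint probability by the geometric mean of the two bounds. Averaging over $\sigma$ shows that a given pair is compared with probability at most $C/m$, and that two distinct pairs are both compared with probability at most $C/m^2$.

Take $\lfloor m/2\rfloor$ disjoint consecutive pairs. For small $C_1$, each escapes all comparison with probability at least $m^{-1/2}$. The joint probability for two of them is at most $(1+2C/m^2)^n=1+o(1)$ times the product. Thus $U\to\infty$ in probability, and (3) applies.

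For the second assertion it suffices to construct a successful estimator. We treat close and distant objects separately.

*Close objects.* Let $i<j$. With probability at least $q^2/m$, the object $i$ arrives just after $j$ and the list then begins with $i,j$. While $i$ is in place $z$, an arrival lands before it with probability at least $1-p^z$, and separates the pair with probability at most $p^z$. Hence
$$\alpha_{ij}\ge\frac{q^2}m\prod_{z\ge1}(1-p^z).$$
Consider the records of one judge in which $i$ immediately precedes $j$ and neither is compared with an object between them in $\mu$. Exchanging the names $i$ and $j$ multiplies the probability of such a record by $q/p$. Therefore $\alpha_{ji}\le(q/p)\alpha_{ij}+2C(j-i)/m^2$. So there are $\delta,\kappa>0$ such that $\alpha_{ij}-\alpha_{ji}\ge\kappa/m$ whenever $0<j-i\le\delta m$.

*Distant objects.* Let $i/m\to v\in[0,1]$, put $w=pv+q(1-v)$, and condition on $\sigma_{m-r}=i$ with $r$ fixed. Over any bounded number of earlier steps, the state "the first object is smaller than $i$" converges to a two-state Markov chain. It is entered with probability $pv$ and left with probability $q(1-v)$. This chain forgets its initial state geometrically, so the state has limiting probability $pv/w$ when $i$ arrives.

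Thus $i$ takes the first place with limiting probability $pq/w$. It keeps it with a probability which tends to $(1-w)^r$ and is at most $p^r$. Summing over $r$,
$$m\,\mathrm{pr}(x_1=i)\to\frac{pq}{(pv+q(1-v))^2}.$$
The limit is continuous and strictly decreasing in $v$. So $\mathrm{pr}(x_1=i)-\mathrm{pr}(x_1=j)$ is at least $-o(1/m)$ for all $i<j$, and at least $3\gamma/m$ for $j-i>\delta m$, with some $\gamma>0$.

For large $C_2$, Chernoff's inequality shows that whp all first-place and adjacency frequencies are within $\min(\gamma,\kappa)/(3m)$ of their means. Order two objects by their first-place frequencies if these differ by more than $2\gamma/m$, and otherwise by comparing $N_{ij}$ with $N_{ji}$. Whp every pair is ordered correctly. □

## 6 Numerical illustration

Table 1 evaluates the threshold for $m=1000$. These are rounded values of an asymptotic formula, not simulation results. In the first three columns, dividing the error rate by 10 divides the panel only by $\sqrt{10}$.

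TAB. 1 – The threshold for 1000 objects.

| $1-p$ | $10^{-2}$ | $10^{-3}$ | $10^{-4}$ | $10^{-5}$ |
|---|---|---|---|---|
| $n^*$ | 276 | 87 | 28 | 4 |
| smaller term | $n_1$ | $n_1$ | $n_1$ | $n_2$ |

## 7 Discussion

The presentation orders are the latent variables that make the ISR likelihood a sum of $m!$ terms. By Theorem 1, hiding them costs nothing to first order under (R), and the threshold is reached without evaluating the likelihood.

Majority voting can be much less efficient. Let $\rho_i$ be the probability that $i$ and $i+1$ are compared. When they are not, exchanging their names preserves probabilities, so $i$ precedes $i+1$ with probability $\frac12+(p-\frac12)\rho_i$. By Proposition 4, if $n\to\infty$ and $n=o(c)$, a strict majority reverses the middle pair with probability tending to $1/2$. In that event $\mu$ does not minimise the total Kendall distance to the data. Fitting a Mallows model therefore needs at least order $c$ judges, whereas order $\sqrt c\log m$ suffices.

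For fixed $p$ away from 1, we have found only the order $m\log m$. We do not determine the constant, nor whether observing the presentation orders changes it.

## Appendix 1

### The initial run on the scale $h$

**Lemma 6.** *Suppose that $a/m$ and $b/m$ tend to $v\in[0,1)$, that $s/h\to\infty$, and that $(t-s)/h\to u<\infty$. Under $\mathrm{pr}_{st}$, the variable $F_{s-1}/h$ converges in law to $\sqrt{v/(1-v)}\,R$, where $\mathrm{pr}(R>r)=e^{-r^2/2}$, and*
$$\mathrm{pr}_{st}(K_{st}=0)\to g\big(u\sqrt{v(1-v)}\big).$$
*If $b=a+2$, then $a+1$ immediately precedes $a+2$ after step $t$ with probability at least this limit minus $o(1)$.*

*Proof.* Fix $A>0$ and put $s_0=s-\lceil Ah\rceil$. Whp, $J_r=0$ throughout $[s_0,t]$. By Hoeffding's inequality, uniformly over subintervals $I$ of $[s_0,t]$, the numbers of low, marked and high arrivals in $I$ are $v|I|$, $0$ and $(1-v)|I|$, up to $o_P(h)$.

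Apply (1) between $s_0$ and $s-1$, and fix $z>0$. Given $\sigma$, the inner minimum is at least $zh$ with probability
$$p^{\sum_r\lceil zh-\ell(r,s-1)\rceil_+}=\exp\Big(-(1-v)\int_0^A(z-vy)_+\,dy\Big)+o_P(1).$$
If $v>0$, take $A>z/v$. The first term of (1) then exceeds $zh$ whp, and $\mathrm{pr}_{st}(F_{s-1}\ge zh)\to e^{-(1-v)z^2/(2v)}$. If $v=0$, let $A\to\infty$. This proves the first assertion.

There are $o_P(h)$ marked arrivals in $[s,t]$, and $F_{s-1}+t-s=O_P(h)$. So whp they all have $G_r>F_{s-1}+t-s$. If also the $J_r$ vanish, then $K_{st}=0$ exactly when
$$G_r\ge F_{s-1}+\ell(s,r)\quad\text{for every high arrival with }s<r<t.\tag{7}$$
These $G_r$ are independent of $(\sigma,F_{s-1})$. With $z=u\sqrt{v(1-v)}$, the probability of (7) thus tends to
$$E\exp\Big(-(1-v)\big(u\sqrt{v/(1-v)}\,R+vu^2/2\big)\Big)=Ee^{-zR-z^2/2}=g(z).$$

Equality occurs somewhere in (7) with probability $O(qh)=o(1)$. Suppose that $b=a+2$, that the preceding whp events hold, and that all the inequalities (7) are strict. Then $\sigma_s$ lands just after the initial run. Until step $t$, low arrivals stop before it and high arrivals pass it, so it is followed by a high object or by nothing. Hence $\sigma_t$ lands next to it, on the correct side. □

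**Lemma 7.** *If $a$ and $m-b$ are at least $\beta m$ for a fixed $\beta>0$, then $E_{st}2^{-K_{st}}\le Ce^{-\kappa(t-s)/h}$ for all $s<t$ and large $m$, with constants depending only on $\beta$.*

*Proof.* Put $d=\lceil h\rceil$, and take $B=\lfloor(t-s-1)/(2d)\rfloor$ disjoint blocks of $2d$ steps strictly between $s$ and $t$. Call a block *regular* if its first half has at least $\beta d/2$ low arrivals and its second half at least $\beta d/2$ high ones.

If more than $B/2$ blocks are irregular, then at least $B/4$ first halves, or at least $B/4$ second halves, are deficient. Apply Hoeffding's inequality to their union and sum over the possible sets of halves. The probability is at most $2^{B+1}e^{-\beta^2Bd/8}\le2e^{-B}$.

Given $\sigma$, consider for each regular block the following event: all its $J_r$ vanish, all its marked arrivals have $G_r\ge d$, and some high arrival in its second half has $G_r<\beta d/2$. These events are independent, and each has probability at least
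$$p^{2d+2d^2}\big(1-p^{\beta^2d^2/4}\big)\ge\kappa_0>0 .$$
Each forces a cut in its block. Indeed, without a cut we would have $F\ge\beta d/2$ from the end of the first half onwards, and that high arrival would be a cut. Therefore $E_{st}2^{-K_{st}}\le2e^{-B}+(1-\kappa_0/2)^{B/2}$. □

**Lemma 8.** *Suppose that $i/m\to1$ and $0<t-s=O(h)$. Given $\sigma_s=i+1$ and $\sigma_t=i$, the object $i$ immediately precedes $i+1$ after step $t$ with probability at least $1/2-o(1)$.*

*Proof.* Use the window $(i-1,i+1]$. Let $\delta=(m-i-1)/(m-2)\to0$, and let $H$ count the high arrivals between $s$ and $t$. We claim that
$$qH(F_{s-1}+t-s)=o_P(1).\tag{8}$$
This is trivial if $\delta=0$. Otherwise fix $\gamma>0$ and put $z=\lceil\gamma h/\delta\rceil$. The event $F_{s-1}\ge2z$ requires $s>2z$. By (1), it also requires $G_r\ge z$ for every high arrival among the $z$ steps before $s$. Since $\delta z\to\infty$, there are $(1+o_P(1))\delta z$ such arrivals. Since $q\delta z^2\ge\gamma^2/\delta\to\infty$, the event has probability $o(1)$. Thus $F_{s-1}=o_P(h/\delta)$. As $H=O_P(\delta h)$, (8) follows.

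Consequently, whp all the $J_r$ vanish on $[s,t]$, and all the high arrivals there have $G_r>F_{s-1}+t-s$. Then $i+1$ lands behind $\min(G_s,F_{s-1})$ low objects, and only low objects land in front of it before step $t$. The object $i$ stops immediately before it if $G_t\ge G_s+t-s$. This has probability $p^{t-s}/(1+p)\to1/2$. □

## Appendix 2

**Lemma 9.** *Suppose that $i$ immediately precedes $i+1$ after some step. The following hold conditionally on the history, and uniformly in it.*

*(a) Fix $\eta>0$. If a proportion at least $\eta$ of the remaining objects are smaller than some object standing before $i+1$, then the pair is later separated with probability $o(1)$.*

*(b) In all cases, the pair stays adjacent with probability at least $1/4-o(1)$.*

*Proof.* An arrival that reaches $i$ separates the pair with probability $pq$, whatever its value. Let $Z$ be the current number of objects before $i$.

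(a) Put $A=\lceil q^{-0.9}\rceil$ and $D=\lceil q^{-0.2}\rceil$. A separation in the next $2A$ steps has probability at most $2Aq=o(1)$, so assume that more than $2A$ objects remain. Each object as in the hypothesis lands before $i$ with probability at least $p$. Hence $Z\ge\eta A/4$ whp after $A$ steps. From then on, whatever $\sigma$ is, each arrival lands before $i$ with probability at least
$$\theta=1-p^{\eta A/4}\ge\kappa q^{0.1}.$$

Let $w$ be the $D$-th largest among the following $A$ arrivals. Since $(1-\theta)^D\to0$, whp an object at least as large as $w$ lands before $i$. On these events, the $r$-th arrival after the $2A$ steps separates the pair with conditional probability at most
$$q\big(\mathbf 1\{\text{it exceeds }w\}+q\big)p^{Z-1}.$$
Given $\sigma$ and the first $2A$ steps, the mean of $p^{Z-1}$ at that time is at most $(1-\theta q)^{r-1}$. The indicator depends only on $\sigma$, and has mean $D/(A+1)$ by exchangeability. Summing over $r$ gives at most $(D/A+q)/\theta=O(q^{0.6})$.

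(b) Every arrival stops at its first comparison with probability at least $q$. We may therefore declare each arrival *forced* with probability $q$, independently of $\sigma$ and of the past, in such a way that forced arrivals go to the first place.

At each step, a separation is at most as likely as a forced arrival. So the probability of a separation before any forced arrival is at most $1/2$. The first forced object is uniform among those remaining. With probability at least $1/2$ it exceeds at least half of the others, and (a) then applies. □

**Lemma 10.** *For $i<j$, we have $\alpha_{ji}\le3\log(2/q)/m$.*

*Proof.* Run the sort without $j$. While $i$ is in place $z$, each arrival moves it with probability at least $1-p^z$. So the expected number of intermediate lists with $i$ in place $z$ is at most $1/(1-p^z)$.

Now insert $j$ into the presentation order at one of the $m$ possible times, chosen uniformly. This does not affect the earlier steps. The object $j$ reaches place $z$ with probability at most $p^{z-1}$. Adding the same bound with $i$ and $j$ exchanged, the pair is compared with probability at most
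$$\frac2m\sum_{z\ge1}\frac{p^{z-1}}{1-p^z}\le\frac2{mq}\sum_{z\ge1}\frac{p^{(z-1)/2}}z\le\frac{3\log(2/q)}{mq}.$$
Here we used $1-p^z\ge qzp^{(z-1)/2}$ and $1-\sqrt p\ge q/2$. For $j$ to immediately precede $i$, this comparison must take place and be wrong, which gives a further factor $q$. □

**Lemma 11.** *If $S$ and $S'$ are unions of sets $S(a,b)$, then $\mathcal A(S)\cap\mathcal A(S')=\mathcal A(S\cup S')$ and*
$$\mathrm{pr}(\mathcal A(S))=\exp\big(-q|S|/2+O(c^2/m)\big).$$

*Proof.* For each $w$, the sections $\{u:(u,w)\in S\}$ and $\{u:(u,w)\in S'\}$ are initial intervals, hence nested. This gives the first assertion.

Let $D$ count the pairs $(u,w)\in S$ with $u$ presented before $w$, and put $\theta=-\log p=q+O(q^2)$. Then $\mathrm{pr}(\mathcal A(S))=Ee^{-\theta D}$ and $ED=|S|/2$. Generate $\sigma$ from $m$ independent uniform arrival times. Changing one of them changes $D$ by at most $m$. Jensen's inequality and the bounded differences inequality give
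$$1\le Ee^{\theta(ED-D)}\le e^{\theta^2m^3/8}.$$
Since $q^2m^3=c^2/m$, the result follows. □
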